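# Local minima and sample size in bilevel learning of the nonlocal means parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel learning of the scalar fidelity weight $\lambda$ and the scalar kernel weight $w$ of the quadratic nonlocal means model, in function space, for bounded images and the squared $L^2$ loss. The largest possible number of wells of depth $\varepsilon$ in the loss has order $\varepsilon^{-1}$ with respect to $\lambda$ and order $\varepsilon^{-1}\log(1/\varepsilon)$ with respect to $w$. The upper bounds hold for all patch and interaction radii, while the matching examples use radii that depend on $\varepsilon$. When both parameters vary and $w\le W$, a single training pair can produce a power of $W$ wells of constant depth, for any fixed small radii. Finally, for arbitrary fixed radii, either parameter alone can be learned from a number of images that depends only on the accuracy. Learning both to a fixed small accuracy requires, in the worst case, a number of images of exact order $\log W$.

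## 1. Introduction

Nonlocal means [2] removes noise by comparing patches of an image. Its quadratic variational form [9] has two main parameters: the weight $\lambda$ of the fidelity term and the weight $w$ in the exponent of the kernel. In bilevel learning [5, 11], such parameters are chosen by minimizing the distance between denoised and clean training images.

D'Elia, De los Reyes and Miniguano-Trujillo [6] developed this approach for the nonlocal model. Treating $\lambda$ and $w$ separately, under box constraints, they proved existence of minimizers and derived first-order optimality systems. They point out that the loss need not be convex, and their contour plot over the $(\lambda,w)$-plane shows a curved valley. Later work addresses fast solvers [13], limits of nonlocal models at the ends of the parameter range [4], and positivity of optimal regularization parameters [8].

Two questions decide how far this theory can be taken. How many well-separated local minima can satisfy the first-order conditions? And can the two parameters be learned together as easily as one at a time? We obtain the following answers for scalar parameters, the squared $L^2$ loss, and images with values in $[-1,1]$.

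- With respect to $\lambda$, the loss has $O(\varepsilon^{-1})$ wells of depth $\varepsilon$. With respect to $w$, it has $O(\varepsilon^{-1}\log(1/\varepsilon))$. The constants are absolute. Both orders, including the logarithm, are attained by piecewise constant images for suitable radii depending on $\varepsilon$.
- With respect to $(\lambda,w)$, no bound in terms of $\varepsilon$ alone exists. If the patch and interaction radii add up to at most $1/20$ of the image side and $W$ is large, one training pair can give $W^{1/7}/3$ wells of depth $1/100$ with $w\le W$.
- For all radii, learning one parameter from $N$ random pairs has excess risk $O(N^{-1/2})$, however large its range. For both parameters, the worst-case number of pairs needed for excess risk $1/100$ has order $\log W$. Thus the constraint $w\le W$ of [6] cannot be dropped in joint learning.

These are worst-case results for the continuous model, and the examples contain very fine structures. The two-parameter examples use signed gray values, and their noisy images extend beyond the reconstruction domain.

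Nonconvexity of one-parameter tuning losses is known already for ridge regression [17]. The closest lower bounds we know are those of Balcan and Sharma [1]. For graph-based classification with a Gaussian kernel, they construct oscillating losses and show that the pseudo-dimension grows with the graph even for one parameter. For the squared denoising loss, our results place the statistical obstruction at two parameters. Risk bounds for a regularization parameter chosen from a finite grid are given in [3]. We are not aware of earlier sharp counts of wells, or sample size lower bounds, for the model of [6].

Several ingredients are classical. The $\lambda$-family is an ordered linear smoother in the sense of [10]. The logarithm for $w$ is that of triangular truncation [12], and related estimates appear in matrix Carleson embedding theorems [14]. Our textures use the autocorrelation of the Legendre symbol [15]. The last step of the sample size lower bound is the usual no-free-lunch argument [16].

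Section 2 fixes the model and shows that images can simulate weighted networks. Sections 3, 4 and 5 count wells with respect to $\lambda$, $w$ and the pair. Section 6 treats the size of the training set.

## 2. Preliminaries

Let $\Omega=(0,1)^2$ and $B_s=[-s,s]^2$. Unless another Hilbert space is specified, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$. The letters $c,C$ denote positive absolute constants.

### 2.1. The denoising model

Fix an interaction radius $r>0$ and a patch radius $\rho>0$. A *training pair* consists of measurable functions $f:\mathbb R^2\to[-1,1]$ and $u_T:\Omega\to[-1,1]$. Put

$$
d_f(x,y)=\frac1{|B_\rho|}\int_{B_\rho}\big(f(x+\zeta)-f(y+\zeta)\big)^2d\zeta,
\qquad
\gamma_w(x,y)=e^{-w\,d_f(x,y)}\,\mathbf 1_{B_r}(x-y).
$$

Note that $0\le d_f\le4$. The denoised image minimizes

$$
E(u)=\|u-f\|^2+\frac1{2\lambda}\iint_{\mathbb R^2\times\mathbb R^2}\big(u(x)-u(y)\big)^2\gamma_w(x,y)\,dy\,dx
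$$

over $u\in L^2(\Omega)$, extended by zero. This is the model of [6] with $\mu=1/2$ and with $w$ rescaled by the patch area.

Define

$$
\eta(x)=\int_{\mathbb R^2}\gamma_w(x,y)\,dy,\qquad Ku(x)=\int_\Omega\gamma_w(x,y)u(y)\,dy,\qquad L_w=\eta-K .
$$

The minimizer is $R_{\lambda,w}f$, and the reduced loss is $j$, where

$$
R_{\lambda,w}=\lambda(\lambda+L_w)^{-1},\qquad j(\lambda,w)=\tfrac12\|R_{\lambda,w}f-u_T\|^2 .
$$

The operator $L_w$ is coercive [7], so these formulas extend continuously to $\lambda=0$. Parameters range over $[0,\Lambda]\times[0,W]$, with $\Lambda,W>0$.

The quadratic form of $L_w$ decreases with $w$. Hence $0\le R_{\lambda,w}\le I$, and $R_{\lambda,w}$ is nondecreasing in each parameter in the operator order.

For any operators $0\le R_0\le\dots\le R_m\le I$, the Cauchy–Schwarz inequality for the forms of $R_l-R_{l-1}$, and then for sums, gives

$$
\sum_{l=1}^m\big|\big((R_l-R_{l-1})f,g\big)\big|\le\|f\|\,\|g\|. \tag{2.1}
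$$

### 2.2. Wells

Let $j$ be continuous on a compact segment or rectangle $\mathcal P$. Points $p_1,\dots,p_n\in\mathcal P$ lie in *distinct wells of depth $\varepsilon$* if every path in $\mathcal P$ from $p_i$ to $p_k$, $i\ne k$, contains a point where

$$j\ge\max\{j(p_i),j(p_k)\}+\varepsilon .$$

Let $\mathcal N_\varepsilon(j)$ be the largest such $n$.

The components of the sets $\{j<j(p_i)+\varepsilon\}$ containing the respective $p_i$ are disjoint, and each contains a local minimizer. So the first-order necessary conditions have at least $\mathcal N_\varepsilon(j)$ solutions.

### 2.3. Images that simulate networks

A *network* consists of finitely many vertices $i$, with masses $m_i>0$ summing to one and values $F_i\in[-1,1]$, and finitely many edges $e=\{i,i'\}$ carrying numbers $c_e,d_e>0$. Parallel edges are allowed. For $s>0$ and $\tau\ge0$, let $U$ minimize

$$
\sum_i m_i(U_i-F_i)^2+s\sum_{e=\{i,i'\}}c_e\exp(-\tau d_e)(U_i-U_{i'})^2, \tag{2.2}
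$$

and set $J(s,\tau)=\frac12\sum_i m_i(U_i-F_i/2)^2$.

In a network, the edge weights are unrelated to the data. In the denoising model, the data determine the kernel. The next result removes this difference.

**Proposition 2.1.** *Fix a network, a finite set $\mathcal T\subset(0,\infty)\times[0,\infty)$, and $\delta,\Lambda>0$. There exist $r,\lambda_0,w_0,\sigma>0$ and a piecewise constant training pair, with values in $[0,1]$ and $f=0$ outside $\Omega$, such that for all sufficiently small $\rho>0$ and all $(s,\tau)\in\mathcal T$,*

$$
\lambda_0/s\le\Lambda,\qquad \Big|\,j(\lambda_0/s,\;w_0+\sigma\tau)-\tfrac3{64}J(s,\tau)\Big|<\delta .
$$

*Proof.* Since $J$ is continuous in $F$, we may assume that the $F_i$ are distinct. Put

$$f_i=\tfrac12+\tfrac14F_i,\qquad b=\tfrac12\min\Big\{\tfrac14,\ \min_{i\ne i'}|f_i-f_{i'}|\Big\}.$$

Choose $\sigma$ so large that $\delta_e:=(d_e/\sigma)^{1/2}\le b/2$ for all $e$. Set $\lambda_0=\exp(-w_0b^2/2)$, where $w_0$ will tend to infinity. Write $\lambda=\lambda_0/s$ and $w=w_0+\sigma\tau$. Until the last step, we replace $d_f(x,y)$ by $(f(x)-f(y))^2$.

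*Step 1: the image.* Take a large integer $n$ such that $4$ divides $n+1$ and $n\delta_e\ge1/2$ for all $e$. Divide $\Omega$ into square cells of side $h=1/(3(n+1))$, and set $r=2h$. The square $Q=(1/4,3/4)^2$ is a union of cells, up to a null set.

Split each cell outside $Q$ into strips of areas $m_ih^2$. Let $H_i$ be the union of the $i$-th strips, so that $|H_i|=\frac34m_i$. On $H_i$, set $f=f_i$ and $u_T=\frac12+\frac18F_i$.

Give each edge $e$ a height $y_e$ in the middle of a row of cells of $Q$. For large $n$, these heights can be taken at distance at least $3h$ from each other and from the horizontal sides of $Q$. Place squares $Q_{e,0},\dots,Q_{e,n}$ of area $a_e$ with centers

$$
\Big(\tfrac14+\tfrac34h+\tfrac32hk,\ y_e\Big),\quad 0\le k\le n,
\qquad\text{where}\quad
a_e^2=\tfrac34\,n\,c_e\lambda_0\exp(w_0\delta_e^2).
$$

Since $\delta_e^2\le b^2/4$, we have $a_e\to0$ as $w_0\to\infty$.

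For $e=\{i,i'\}$, give $Q_{e,0}$ the gray value $f_i$. From one square to the next, change the value by exactly $\delta_e$ in the direction of $f_{i'}$, or in either direction if it equals $f_{i'}$. The last value is within $\delta_e$ of $f_{i'}$, and all values lie in $[3/16,13/16]$. Put $f=1$ on the rest of $Q$, and $u_T=f$ on $Q$.

Call the sets $H_i$, the squares $Q_{e,k}$, the rest of $Q$ and $\mathbb R^2\setminus\Omega$ *regions*. For large $w_0$, two distinct regions at $\ell^\infty$ distance at most $r$ have gray values differing by at least $b$, with three exceptions:

- consecutive squares $Q_{e,k}$ and $Q_{e,k+1}$;
- $Q_{e,0}$ and $H_i$;
- $Q_{e,n}$ and $H_{i'}$.

On consecutive squares the kernel equals $\exp(-w\delta_e^2)$, and

$$
\lambda^{-1}a_e^2\exp(-w\delta_e^2)=\tfrac34\,n\,s\,c_e\exp(-\tau d_e). \tag{2.3}
$$

*Step 2: an upper bound for the energy.* Let $\mathcal E$ be the functional (2.2) with $f_i$ in place of $F_i$. Its minimizer is $V=\frac12+\frac14U$. Define $v=V_i$ on $H_i$, $v=V_i+\frac kn(V_{i'}-V_i)$ on $Q_{e,k}$, and $v=1$ on the rest of $Q$.

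Pairs of points with gray difference at least $b$ contribute $O(\lambda^{-1}e^{-wb^2})=o(1)$ to $E(v)$. By (2.3),

$$E(v)=\tfrac34\mathcal E(V)+o(1).$$

*Step 3: a lower bound.* Let $u$ minimize $E$, and let $u_A$ denote its mean on a set $A$. If $A,A'$ are disjoint and $\gamma_w\ge g$ on $A\times A'$, Jensen's inequality shows that their interaction contributes at least

$$
\lambda^{-1}g\,|A|\,|A'|\,(u_A-u_{A'})^2 \tag{2.4}
$$

to $E(u)$. By Step 2, $E(u)$ stays bounded.

Apply (2.4) with $g=1$ to the $i$-th strips of adjacent cells. Since $\lambda\to0$ and the cells outside $Q$ are connected, all these strips have mean $u_{H_i}+o(1)$.

Next apply (2.4) to an end square and the appropriate strip in the nearest cell outside $Q$. All their points are within distance $r$ of each other. By (2.3), the coefficient is at least a fixed multiple of $1/a_e\to\infty$. Hence

$$u_{Q_{e,0}}=u_{H_i}+o(1),\qquad u_{Q_{e,n}}=u_{H_{i'}}+o(1).$$

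The means $u_{H_i}$ are bounded. By (2.3), (2.4) and Cauchy–Schwarz, the consecutive squares of the edge $e$ contribute at least

$$\tfrac34\,s\,c_e\exp(-\tau d_e)(u_{H_i}-u_{H_{i'}})^2-o(1).$$

Adding the fidelity terms on the sets $H_i$ gives

$$E(u)\ge\tfrac34\mathcal E\big((u_{H_i})_i\big)-o(1)\ge\tfrac34\mathcal E(V)-o(1).$$

*Step 4: conclusion.* By strong convexity, $\|v-u\|^2\le E(v)-E(u)\to0$. Therefore $\frac12\|u-u_T\|^2\to\frac34\cdot\frac1{16}J(s,\tau)$. Fix $w_0$ so large that the assertions hold on $\mathcal T$ for the modified kernel.

The image $f$ is now fixed and is locally constant off a null set. As $\rho\to0$, the true kernel therefore converges to the modified one, boundedly and almost everywhere. The operators $L_w$ and their resolvents converge strongly, so the strict inequalities persist for small $\rho$. ∎

## 3. Wells with respect to $\lambda$

For fixed $w$, the solution operators commute, and the count is elementary.

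**Theorem 3.1.** *For all radii, all training pairs and every fixed $w$,*

$$\mathcal N_\varepsilon\big(j(\cdot,w)\big)\le1+\frac3{4\varepsilon}.$$

*Conversely, for every $\Lambda>0$ and every integer $m\ge1$, there are radii, a value of $w$ and a piecewise constant training pair for which $j(\cdot,w)$ has $m$ wells of depth $1/(200m)$ on $[0,\Lambda]$.*

*Proof.* By the spectral theorem, $\|R_{\lambda,w}f\|^2$ is nondecreasing in $\lambda$. Together with (2.1), this bounds the total variation of $j(\cdot,w)$ by $3/2$. On a segment, $n$ wells of depth $\varepsilon$ require variation at least $2(n-1)\varepsilon$, which proves the upper bound.

For the converse, take $m$ disjoint edges with masses $1/(2m)$ and values $\pm1$ at their ends. Let $c_k=\Gamma^{-k}$ and $d_k=1$ for $1\le k\le m$. Then

$$
J(s,0)=\frac1{2m}\sum_{k=1}^m\Big(\frac1{1+4ms\Gamma^{-k}}-\frac12\Big)^2 .
$$

As $\Gamma\to\infty$, this tends to $(m-1)/(8m)$ at $4ms=\Gamma^k$, and to $1/8$ at $4ms=\Gamma^{k+1/2}$. Since $\frac3{64}\cdot\frac18>\frac1{200}$, Proposition 2.1 completes the proof. ∎

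## 4. Wells with respect to the kernel weight

For different values of $w$, the solution operators need not commute. Since squaring is not operator monotone, $\|R_{\lambda,w}f\|^2$ can oscillate.

### 4.1. Upper bound

**Lemma 4.1.** *Let $0\le R_0\le\dots\le R_m\le I$ be operators on a Hilbert space. For all vectors $f,g$,*

$$
\sum_{l=1}^m\Big|\|R_lf-g\|^2-\|R_{l-1}f-g\|^2\Big|\le6\lceil\log_2(m+1)\rceil\,\|f\|^2+2\|f\|\,\|g\| .
$$

*Proof.* By (2.1), it suffices to treat $g=0$ and $\|f\|=1$. Let $s_l$ be the sign of $\|R_lf\|^2-\|R_{l-1}f\|^2$. For real $|z|\le1/2$, put $\varphi_z(R)=R(I-zR)^{-1}$ and

$$
G(z)=\sum_{l=1}^m s_l\big((\varphi_z(R_l)-\varphi_z(R_{l-1}))f,f\big).
$$

For $z\ne0$ we have $\varphi_z(R)=z^{-1}\big((I-zR)^{-1}-I\big)$. Inversion reverses the order of positive definite operators, so $\varphi_z(R_l)$ is nondecreasing in $l$ for either sign of $z$. Since $0\le\varphi_z(R_l)\le2I$, telescoping gives $|G(z)|\le2$.

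Expand $G(z)=\sum_{k\ge0}g_kz^k$. Then

$$g_k=\sum_l s_l\big((R_l^{k+1}-R_{l-1}^{k+1})f,f\big),\qquad |g_k|\le m,$$

and $g_1$ is the sum to be estimated. Let $n=\lceil\log_2(m+1)\rceil$. On $[-1/2,1/2]$, the Taylor polynomial of degree $n$ is bounded by $2+m2^{-n}\le3$.

Bernstein's inequality states that $|p'(0)|\le2n\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $n$. Hence $g_1\le6n$. ∎

**Theorem 4.2.** *For all radii, all training pairs, every fixed $\lambda$, every $W$ and $0<\varepsilon\le1/2$,*

$$\mathcal N_\varepsilon\big(j(\lambda,\cdot)\big)\le C\varepsilon^{-1}\log(1/\varepsilon).$$

*Proof.* Given $n\ge2$ wells, list their points in increasing order and insert a barrier point between neighbors. This gives $m=2(n-1)$ increments of $j$, each of size at least $\varepsilon$. Lemma 4.1 yields $m\varepsilon\le3\lceil\log_2(m+1)\rceil+1$, and the claim follows. ∎

### 4.2. Lower bound

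We first produce the logarithm with matrices and then transfer it to a network with bounded values.

Let $q$ be a large multiple of $4$, and put $\kappa_q=(\log q)/(100q)$. A sequence $(y_l)_{q/2\le l\le q}$ *dips by more than $\kappa$* at an even index $l\in(q/2,q)$ if both $y_{l-1}$ and $y_{l+1}$ exceed $y_l+\kappa$.

**Lemma 4.3.** *For large $q$, there are real symmetric matrices $0<T_{q/2}\le\dots\le T_q\le I$ and a unit vector $a$ such that $|T_la-a/2|^2$ dips by more than $5\kappa_q$ at every even $l\in(q/2,q)$.*

*Proof.* In the complex space $L^2([0,2\pi],dx/2\pi)$, let $P$ be the projection onto the nonnegative frequencies. Put $t_l=\pi l/q$. On the range of $P$, define

$$T_l=P\,\mathbf 1_{[0,t_l]},\qquad a=(1+e^{iqx})/\sqrt2 .$$

These Toeplitz operators are increasing positive contractions. Since $(T_la,a)=\|\mathbf 1_{[0,t_l]}a\|^2$,

$$
\|T_la-a/2\|^2=\tfrac14-\big\|(I-P)\mathbf 1_{[0,t_l]}a\big\|^2=\frac14-\frac{\Phi(t_l)}{8\pi^2},
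$$

where

$$
\Phi(t)=\sum_{k\ge1}\Big|\frac{e^{ikt}-1}{k}+\frac{e^{i(k+q)t}-1}{k+q}\Big|^2 .
$$

Expand the square, using $e^{iqt_l}=(-1)^l$ and the identity $\sum_k2(1-\cos kt)/k^2=\pi t-t^2/2$ on $[0,2\pi]$. This gives

$$
\Phi(t_l)=\pi t_l-\frac{t_l^2}2+2\big(1+(-1)^l\big)\sum_{k\ge1}\frac{1-\cos kt_l}{k(k+q)}+O(1/q).
$$

We have $\sum_{k\ge1}\frac1{k(k+q)}=\frac1q\sum_{k=1}^q\frac1k$. Summation by parts gives $\sum_k\frac{\cos kt}{k(k+q)}=O(1/q)$, uniformly for $t\in[\pi/2,\pi]$. Thus, for even $l$,

$$\Phi(t_l)-\Phi(t_{l\pm1})=\frac{4\log q}q+O(1/q).$$

Since $2\pi^2<20$, the dips exceed $5\kappa_q$ for large $q$.

Finally, compress the $T_l$ to the span of $1,e^{ix},\dots,e^{inx}$. For large $n$, the strict inequalities persist. The compressions are positive definite, because a nonzero trigonometric polynomial cannot vanish on an interval. Regard the space as a real Euclidean space. ∎

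**Lemma 4.4.** *For large $q$, there are a network and numbers $\tau_{q/2}<\dots<\tau_q$ such that $J(1,\tau_l)$ dips by more than $c\kappa_q$ at no fewer than $q/8$ even indices.*

*Proof.* *Step 1: lifting to Gaussian space.* Let $\nu$ be the standard Gaussian measure on the space of Lemma 4.3, and write $X_a(x)=a\cdot x$.

For a unit vector $v$, let $S_v$ denote the reflection $x\mapsto x-2(v\cdot x)v$, and also composition with it on $L^2(\nu)$. Then $\frac12(I-S_v)$ is an orthogonal projection, and it maps each linear function $X_b$ to $X_{(v\cdot b)v}$.

Put $A_l=T_l^{-1}-I$ and $A_{q+1}=0$. The differences $A_k-A_{k+1}$ are positive semidefinite, so they are finite sums $\sum_vc_{k,v}vv^\top$ with $c_{k,v}\ge0$. Define

$$
\mathcal B_k=\sum_v\frac{c_{k,v}}2(I-S_v),\qquad \mathcal L_l=\sum_{k=l}^q\mathcal B_k,\qquad \mathcal R_l=(I+\mathcal L_l)^{-1}.
$$

The $\mathcal R_l$ are increasing positive contractions, and $\mathcal R_lX_b=X_{T_lb}$. Being self-adjoint, they also preserve the orthogonal complement of the linear functions.

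*Step 2: bounded values.* Let $F$ be $X_a$ truncated to $[-z_0,z_0]$. Since $F$ is a function of $X_a$, we can write $F=\beta X_a+G$ with $G$ orthogonal to all linear functions. The numbers $\beta$ and $\|G\|$ depend only on $z_0$, and tend to $1$ and $0$ as $z_0\to\infty$. By Step 1,

$$
\|\mathcal R_lF-F/2\|^2=\beta^2|T_la-a/2|^2+\|\mathcal R_lG-G/2\|^2 . \tag{4.1}
$$

By Lemma 4.1, the last term has total variation at most $C\|G\|^2\log q$ in $l$. At most $100C\|G\|^2q$ of its increments therefore exceed $\kappa_q$ in size.

Fix $z_0$, independently of $q$, so that this number is at most $q/16$ and $\beta^2\ge4/5$. Each increment involves only one even index. So the left side of (4.1) dips by more than $3\kappa_q$ at no fewer than $q/4-1-q/16\ge q/8$ even indices.

*Step 3: a finite network.* Take refining finite partitions into sets $C_i$ of positive measure that together generate the Borel sets. The associated conditional expectations $\Pi$ converge strongly to $I$. Hence $(I+\Pi\mathcal L_l\Pi)^{-1}\Pi F\to\mathcal R_lF$. Fix a partition for which the corresponding dips exceed $2\kappa_q$.

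If $U$ equals $U_i$ on $C_i$, then

$$
\big((I-S_v)U,U\big)=\sum_{i<i'}\nu(C_i\cap S_vC_{i'})\,(U_i-U_{i'})^2 .
$$

So the form of $\mathcal B_k$ on step functions is a sum over edges with positive weights $c_e$. Give these edges the exponent $d_e=\Gamma^{-k}$. Let $m_i=\nu(C_i)$, let $F_i$ be the mean of $F/z_0$ on $C_i$, and put $\tau_l=\Gamma^{l-1/2}$.

As $\Gamma\to\infty$, the factor $\exp(-\tau_l\Gamma^{-k})$ tends to $1$ for $k\ge l$ and to $0$ for $k<l$. The edge term of (2.2) at $(1,\tau_l)$ therefore tends to the form of $\mathcal L_l$. For large $\Gamma$, the dips of $J(1,\tau_l)$ exceed $\kappa_q/z_0^2$. ∎

**Theorem 4.5.** *For every $\Lambda>0$ and every sufficiently small $\varepsilon>0$, there are radii $r,\rho>0$, numbers $\lambda\in(0,\Lambda]$ and $W$, and a piecewise constant training pair with values in $[0,1]$ and $f=0$ outside $\Omega$, such that on $[0,W]$*

$$\mathcal N_\varepsilon\big(j(\lambda,\cdot)\big)\ge c\,\varepsilon^{-1}\log(1/\varepsilon).$$

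*Proof.* Apply Proposition 2.1 to the network of Lemma 4.4, with $\delta$ a small multiple of $\kappa_q$. Take $\lambda=\lambda_0$ and $W=w_0+\sigma\tau_q$. The sequence $j(\lambda,w_0+\sigma\tau_l)$ then has at least $q/8$ dips larger than $c'(\log q)/q$, with $c'>0$ absolute.

A path joining two dips passes through an odd neighbor of each, so the dips lie in distinct wells of that depth. Choose $q$ to be the largest multiple of $4$ below $\frac12c'\varepsilon^{-1}\log(1/\varepsilon)$. For small $\varepsilon$, this gives $c'(\log q)/q\ge\varepsilon$. ∎

*Remark 1.* The total variation of the loss in $\lambda$ never exceeds $3/2$. By Theorem 4.5, no absolute bound holds for its total variation in $w$.

## 5. Wells with respect to both parameters

From now on, $r$, $\rho$ and $\Lambda$ are fixed. We use a faint texture to prescribe how $\eta$ depends on $w$. This in turn prescribes how much of a noise-like component survives denoising.

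### 5.1. Textures

For an odd prime $q$, let $\chi_q$ be the Legendre symbol, and put $\psi_q(s)=\chi_q(\lfloor qs\rfloor)$. This function has period one and mean zero. The classical identity $\sum_{a\bmod q}\chi_q(a)\chi_q(a+b)=-1$ for $b\not\equiv0$, together with linear interpolation, gives

$$
D_q(h):=\int_0^1\big(\psi_q(s+h)-\psi_q(s)\big)^2ds=2\min\{1,\;q\operatorname{dist}(h,\mathbb Z)\}. \tag{5.1}
$$

Fix $\ell\in(0,r]$ such that $2\rho/\ell$ is an integer. For an image $t$, let $\eta_t(x,w)$ be the function $\eta$ built from $t$. Let $M$ be a large integer, and set $w_p=2pM^6$ for $1\le p\le M$.

**Lemma 5.1.** *There are numbers $b_p\le\log(4r^2)$ with the following property. For every $S\subset\{1,\dots,M\}$ there is an image $t_S$ with $|t_S|\le2/M$ such that $\eta_{t_S}$ is independent of $x$ and*

$$
\log\eta_{t_S}(w_p)=b_p+2M^2\,\mathbf 1_S(p)+O(M\log M),\qquad 1\le p\le M.
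$$

*The implied constant is absolute.*

*Proof.* Put $z_p=w_pM^{-4}=2pM^2$. Form a list $v_1,\dots,v_{2M}$ with two entries for each $p$: the numbers $z_p\pm M^2$ if $p\in S$, and $z_p$ twice otherwise.

For $p'\neq p$, both entries belonging to $p'$ lie on the same side of $z_p$. Therefore

$$
\sum_{k=1}^{2M}\min\{z_p,v_k\}=2\sum_{p'=1}^M\min\{z_p,z_{p'}\}-M^2\mathbf 1_S(p). \tag{5.2}
$$

By Bertrand's postulate, there are primes $q_k$ with $2v_k\le\log q_k\le2v_k+1$. Set $n_1=1$, $n_{k+1}=M^3q_kn_k$, and

$$
t_S(x)=M^{-2}\sum_{k=1}^{2M}\psi_{q_k}(n_kx_1/\ell).
$$

Each summand is constant on intervals made of whole periods of every later summand. Distinct summands are thus orthogonal over one period, under all shifts. A patch contains a whole number of periods, so

$$
w_p\,d_{t_S}(x,y)=z_p\sum_kD_{q_k}\big(n_k(x_1-y_1)/\ell\big).
$$

Hence $\eta_{t_S}(w_p)$ is independent of $x$. Since $\ell\le r$, it is within a factor $2$ of

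$$4r^2\int_0^1\prod_ke^{-z_pD_{q_k}(n_ks)}\,ds.$$

On an interval of length $1/n_{k+1}$, the logarithm of the product of the first $k$ factors oscillates by at most $4z_pq_kn_k/n_{k+1}\le8$. Integrating out the factors one at a time, starting with the last, shows that the integral equals $e^{O(M)}\prod_k\int_0^1e^{-z_pD_{q_k}}$.

By (5.1),

$$
\int_0^1e^{-zD_q(s)}\,ds=\Big(1-\frac2q\Big)e^{-2z}+\frac{1-e^{-2z}}{qz}.
$$

For $q=q_k$ and $1\le z\le2M^3$, the logarithm of this quantity is $-2\min\{z,v_k\}+O(\log M)$. Summing over $k$ and using (5.2) proves the lemma with $b_p=\log(4r^2)-4\sum_{p'}\min\{z_p,z_{p'}\}$. ∎

Now put $\xi_q(x)=\psi_q(x_1/\ell)$. For large $q$, this function plays the role of white noise.

**Lemma 5.2.** *Fix $w\ge0$ and measurable functions $t:\mathbb R^2\to[-\frac12,\frac12]$ and $\beta:\Omega\to\{0,1\}$. Let $j_q$ be the loss of the pair $f=t+\xi_q/2$, $u_T=\beta\xi_q/2$, and put*

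$$\theta_{\lambda,w}(x)=\frac{\lambda}{\lambda+e^{-w/2}\eta_t(x,w)}.$$

*Then*

$$
\limsup_{q\to\infty}\ \sup_{\lambda\ge0}\Big|\,j_q(\lambda,w)-\tfrac18\|\theta_{\lambda,w}-\beta\|^2\Big|\le\|t\|_\infty .
$$

*Proof.* The autocorrelation of $\psi_q$ is $1-1/q-D_q/2$, which tends to zero in $L^1$. Its Fourier coefficients are $|\widehat\psi_q(k)|^2$, so $\xi_q\rightharpoonup0$ in $L^2_{\rm loc}$. Also $\xi_q^2\to1$ in measure on $\Omega$.

Expanding the square in $d_f$ and using (5.1), we get $d_f(x,y)\to d_t(x,y)+1/2$ whenever $x_1-y_1\notin\ell\mathbb Z$. Write $L_w=\eta_q-K_q$ for the image $f$. Then $K_q$ converges in Hilbert–Schmidt norm to an operator $K_\infty$, and $\eta_q\to\eta_\infty:=e^{-w/2}\eta_t$ in $L^2(\Omega)$. All these functions $\eta$ are at least $4r^2e^{-4w}$.

Applying $\lambda+L_w$ to both sides verifies the identity

$$
R_{\lambda,w}\xi_q=\frac{\lambda}{\lambda+\eta_q}\,\xi_q+R_{\lambda,w}K_q\Big(\frac{\xi_q}{\lambda+\eta_q}\Big).
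$$

On the right, replacing $K_q,\eta_q$ by $K_\infty,\eta_\infty$ causes an error $o(1)$ in $L^2$, uniformly in $\lambda$. Moreover, $K_\infty\big(\xi_q/(\lambda+\eta_\infty)\big)\to0$, because $K_\infty$ is compact. This convergence is also uniform, since the family $\{(\lambda+\eta_\infty)^{-1}\}_{\lambda\ge0}$ is precompact in $L^\infty$.

As $\|R_{\lambda,w}t\|\le\|t\|_\infty$, we conclude that, uniformly in $\lambda$,

$$\Big|\,\|R_{\lambda,w}f-u_T\|-\tfrac12\|\theta_{\lambda,w}-\beta\|\Big|\le\|t\|_\infty+o(1).$$

The claim follows because $\|\theta_{\lambda,w}-\beta\|\le1$ and $\|t\|_\infty\le1/2$. ∎

Define $\lambda_p=\exp(b_p-w_p/2+M^2)$. For large $M$, all the $\lambda_p$ lie in $(0,\Lambda]$. For $t=t_S$, Lemma 5.1 gives

$$
\theta_{\lambda_p,w_p}=\mathbf 1_{\{p\notin S\}}+o(1)\qquad(M\to\infty), \tag{5.3}
$$

uniformly in $p$ and $S$. Thus the texture $t_S$ makes the denoiser remove $\xi_q$ at an arbitrarily prescribed subset of the $M$ parameter pairs, and keep it at the others.

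### 5.2. Many deep wells

**Theorem 5.3.** *Let $r+\rho\le1/20$ and $\Lambda>0$. For every sufficiently large $W$, there is a training pair whose loss on $[0,\Lambda]\times[0,W]$ satisfies*

$$\mathcal N_{1/100}(j)\ge W^{1/7}/3.$$

*Proof.* Take $M=\lfloor(W/2)^{1/7}\rfloor$, so that all $w_p\le W$. On $\{x_1<1/2\}$, let $\beta=0$ and $t=t_S$ with $S$ the set of even indices. On $\{x_1\ge1/2\}$, let $\beta=1$ and $t=t_S$ with $S$ the set of odd indices. By Lemma 5.2, we can choose $q$ so that $j$ is within $3/M$ of $\frac18\|\theta-\beta\|^2$ on every line $w=w_p$.

The value $\eta_t(x,w)$ depends only on $t$ in $x+B_{r+\rho}$. Hence $\theta$ equals a constant $\theta^-$ on $\{x_1<9/20\}$ and a constant $\theta^+$ on $\{x_1>11/20\}$.

For even $p$, (5.3) gives $\theta^-=o(1)$ and $\theta^+=1-o(1)$ at $(\lambda_p,w_p)$. The middle strip has area $1/10$, so

$$j(\lambda_p,w_p)\le\tfrac1{80}+o(1).$$

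For odd $p$, Lemma 5.1 gives $\theta^+\le\theta^-$ for every $\lambda$. Thus $(\theta^-)^2+(1-\theta^+)^2\ge1/2$, and

$$\inf_{\lambda\ge0}j(\lambda,w_p)\ge\tfrac18\cdot\tfrac9{20}\cdot\tfrac12-o(1)=\tfrac1{80}+\tfrac1{64}-o(1).$$

Every path between two points $(\lambda_p,w_p)$ with even indices crosses such a line. These $\lfloor M/2\rfloor\ge W^{1/7}/3$ points therefore lie in distinct wells of depth $1/100$. ∎

## 6. Size of the training set

Let $\mathbb P$ be a distribution of training pairs, and let $j_{\mathbb P}(\lambda,w)$ be the expected loss. For $N$ independent pairs with losses $j_1,\dots,j_N$, batch learning as in [6] minimizes $\widehat j_N=\frac1N\sum_ij_i$.

### 6.1. Upper bounds

**Lemma 6.1.** *Given any $N$ training pairs, measure the distance between parameters $p,p'$ by $\big(\frac1N\sum_i|j_i(p)-j_i(p')|^2\big)^{1/2}$. Let $0<\delta\le2$.*

1. *A half-line on which one parameter is fixed can be divided into at most $C\delta^{-2}$ intervals of diameter at most $\delta$.*
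2. *The strip $[0,\infty)\times[0,W]$ can be divided into at most $C(1+W)\delta^{-3}$ rectangles of diameter at most $\delta$.*

*Proof.* Write $R^i_p$ for the solution operator of the $i$-th pair. Then $|j_i(p)-j_i(p')|\le2\|(R^i_p-R^i_{p'})f_i\|$.

On a half-line, the function $\Psi(p)=\frac1N\sum_i(R^i_pf_i,f_i)$ is monotone with values in $[0,1]$. Since $A^2\le A$ whenever $0\le A\le I$, the squared distance between $p$ and $p'$ is at most $4|\Psi(p)-\Psi(p')|$. Dividing the range of $\Psi$ into pieces of length $\delta^2/4$ proves the first claim.

For $\tau\ge0$, the bound $d_f\le4$ gives $e^{-4\tau}L_w\le L_{w+\tau}\le L_w$. Hence

$$R_{\lambda,w}\le R_{\lambda,w+\tau}\le R_{e^{4\tau}\lambda,w}.$$

The derivative of $\lambda/(\lambda+x)$ with respect to $\log\lambda$ is at most $1/4$, so $\|R_{\lambda,w+\tau}-R_{\lambda,w}\|\le\tau$. Divide $[0,W]$ into intervals of length at most $\delta/8$, and apply the first claim with $\delta/2$ at the left end of each. ∎

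*Remark 2.* Take $N=1$ and $\delta=\varepsilon/2$. Points in distinct wells cannot share a rectangle, so $\mathcal N_\varepsilon(j)\le C(1+W)\varepsilon^{-3}$ for $\varepsilon\le1$. Polynomial growth in Theorem 5.3 is therefore the correct type of growth. We do not claim that the exponent $1/7$ is optimal.

**Theorem 6.2.** *For all radii and every $\mathbb P$,*

$$
\mathbb E\sup_{\mathcal P}\big|\widehat j_N-j_{\mathbb P}\big|\le
\begin{cases}
C\,N^{-1/2}, & \mathcal P=[0,\infty)\times\{w\}\ \text{ or }\ \{\lambda\}\times[0,\infty),\\[1mm]
C\,\big(\log(2+W)/N\big)^{1/2}, & \mathcal P=[0,\infty)\times[0,W].
\end{cases}
$$

*Consequently, a minimizer of $\widehat j_N$ over a compact subset of $\mathcal P$ has expected excess risk, relative to that subset, at most twice this bound.*

*Proof.* The losses are continuous in the parameters and take values in $[0,2]$. For such a class, symmetrization and Dudley's inequality [18, §2.14] bound the left side by

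$$CN^{-1/2}\int_0^2\sqrt{1+\log n(\delta)}\,d\delta,$$

where $n(\delta)$ is any bound for its covering numbers in all empirical $L^2$ metrics. Insert Lemma 6.1. ∎

### 6.2. Lower bound

**Theorem 6.3.** *Fix any $r,\rho,\Lambda>0$. Let $W$ be sufficiently large and $N\le\frac1{15}\log_2W$. For every rule, possibly randomized, that maps $N$ training pairs to parameters $(\widehat\lambda,\widehat w)\in[0,\infty)^2$, there is a finitely supported distribution $\mathbb P$ such that*

$$
\min_{[0,\Lambda]\times[0,W]}j_{\mathbb P}\le\frac1{1000},\qquad \mathbb E\,j_{\mathbb P}(\widehat\lambda,\widehat w)\ge\frac1{65}.
$$

*Proof.* Let $k=\lfloor\frac17\log_2(W/2)\rfloor$ and $M=2^k$. Then all $w_p\le W$, and $N\le k/2$ for large $W$.

List the elements of $\{0,1\}^k$ as $\beta^1,\dots,\beta^M$. For $1\le i\le k$, put

$$S_i=\{p:\beta^p_i=0\},\qquad f_i=t_{S_i}+\xi_q/2 .$$

Let $\mathbb P_p$ be the uniform distribution on the $k$ pairs $(f_i,\ \beta_i^p\xi_q/2)$.

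By (5.3), the texture $t_{S_i}$ has $\theta_{\lambda_p,w_p}=\beta^p_i+o(1)$. For $M$ large, and then $q$ large, Lemma 5.2 gives $j_{\mathbb P_p}(\lambda_p,w_p)\le1/1000$ for every $p$. We may also assume that $\|\xi_q\|^2\ge64/65$.

Now choose $p$ uniformly at random. Draw the $N$ training indices and one test index $i$ independently and uniformly from $\{1,\dots,k\}$. With probability at least $1/2$, the test index does not occur in the training set.

The noisy images do not depend on $p$. So, on this event, $\beta_i^p$ is a fair bit conditionally on the indices, the training pairs and the randomness of the rule. Whatever the reconstruction $u$ of $f_i$, its conditional expected loss is

$$
\tfrac14\|u\|^2+\tfrac14\|u-\xi_q/2\|^2\ge\tfrac1{32}\|\xi_q\|^2 .
$$

The average over $p$ of the expected risks is therefore at least $\|\xi_q\|^2/64\ge1/65$. At least one of the distributions $\mathbb P_p$ has the required property. ∎

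*Remark 3.* By Theorems 6.2 and 6.3, the number of training pairs that guarantees expected excess risk at most $1/100$ on $[0,\Lambda]\times[0,W]$, for every distribution, has exact order $\log W$ as $W\to\infty$. Without an upper bound on $w$, no finite number suffices. If either parameter is fixed, an absolute constant suffices.
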